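# A SHORT CONVERGENCE PROOF FOR LEARNING DICTIONARIES WITH LOW-RANK ATOMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dictionaries whose reshaped atoms have low rank can be learned by block coordinate descent with closed-form updates. Ravishankar, Moore, Nadakuditi, and Fessler stated a convergence theorem for this method: if no ties occur at the accumulation points of the iterates, then those points are critical and the differences between successive iterates vanish. However, the objective and both updates are discontinuous, which complicates the analysis. In this work, we give a short, self-contained proof of the full theorem. The iterates lie in a compact set on which the objective is continuous, and a single inequality passed to the limit leads to both conclusions. The proof takes no limits of thresholded vectors or singular value decompositions, and it uses no subdifferential calculus.

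***Index Terms*—** Dictionary learning, low-rank atoms, block coordinate descent, convergence analysis, critical points.

## 1. INTRODUCTION

Many methods in imaging represent signals as sparse combinations of the columns, or atoms, of a dictionary learned from data [1]. One way to learn it is to write the training matrix as a sum of sparse outer products and optimize one factor at a time [2, 3]. Ravishankar et al. [4] added a rank constraint on the reshaped atoms and called the model DINO-KAT. Their main convergence result is [4, Theorem 2]. For its proof they refer to the analysis of unstructured atoms in [2], of which [3] is an earlier version. That analysis is the closest prior work.

General results on block coordinate descent, such as [5, Theorem 4.1(c)] and [6, Theorem 2], do not cover this theorem as stated. They assume a continuous objective and, for all but one or two blocks, a unique block minimizer at every point. Here the objective is discontinuous, and the hypothesis concerns only accumulation points. Even there, uniqueness fails for an unused atom. Lyu et al. [7] recently used similar hypotheses for a two-block method in robust principal component analysis.

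In this work, we prove the theorem of [4] from the definitions, using only compactness, the singular value decomposition (SVD), and the Cauchy–Schwarz inequality. We combine two known ideas. The first is to study the limit of a whole sweep through the blocks, as in [5] and the proof of [6, Theorem 2(b)]. The second is that hard thresholding keeps nonzero entries away from zero, as in [8, Lemma 3.2]. The second idea handles both the discontinuous penalty and the unused atoms, and the first then applies in a few lines. We also prove the two update formulas, so no result of [2–4] is assumed.

## 2. PROBLEM FORMULATION, ALGORITHM, AND CONVERGENCE

This section recalls the problem and algorithm of [4] and then proves the convergence results.

### 2.1. Dictionary Learning Problem

Let $Y\in\mathbb C^{n\times N}$ with $n=n_1n_2$, and let $R(\cdot)$ reshape a vector in $\mathbb C^n$ into an $n_1\times n_2$ matrix. Fix $L>\lambda>0$ and an integer $1\le r\le\min(n_1,n_2)$. For $D\in\mathbb C^{n\times J}$ and $C\in\mathbb C^{N\times J}$, with columns $d_j$ and $c_j$, the problem is

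$$
\begin{aligned}
\text{(P1)}\quad&\min_{D,C}\ \|Y-DC^H\|_F^2+\lambda^2\|C\|_0\\
&\ \text{s.t. }\operatorname{rank}(R(d_j))\le r,\ \ \|d_j\|_2=1,\ \ \|c_j\|_\infty\le L\ \ \forall j,
\end{aligned}
$$

where $\|\cdot\|_0$ counts nonzero entries. Let $g$ equal this objective at feasible points and $+\infty$ elsewhere. We list the unknowns as $2J$ blocks,

$$z=(z_1,\dots,z_{2J})\triangleq(c_1,d_1,\dots,c_J,d_J).$$

Regard the complex variables as pairs of real ones. A feasible $z$ is a *critical point* if $0$ lies in the limiting subdifferential $\partial g(z)$. By definition [9, Definition 8.3], this set contains the Fréchet subdifferential $\hat\partial g(z)$, and $0\in\hat\partial g(z)$ means that

$$g(z+h)\ge g(z)-o(\|h\|)\quad\text{as }h\to0.\tag{1}$$

We will verify (1) directly.

### 2.2. Algorithm

One iteration minimizes $g$ over $c_1,d_1,\dots,c_J,d_J$ in turn. The subproblems for $c_j$ and $d_j$ depend on the other pairs only through $E_j\triangleq Y-\sum_{l\ne j}d_lc_l^H$. For unit-norm $d_j$, the fitting term is

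$$\|E_j-d_jc_j^H\|_F^2=\|E_j\|_F^2+\|c_j\|_2^2-2\operatorname{Re}\{d_j^HE_jc_j\}.\tag{2}$$

#### 2.2.1. Sparse Coding Step

Put $b=E_j^Hd_j$, and let $p_i$ be the point of the disk $\{|u|\le L\}$ nearest to $b_i$. The algorithm replaces $c_j$ by the vector $\hat c$ with entries

$$\hat c_i=\begin{cases}0,&|b_i|<\lambda,\\ p_i,&|b_i|\ge\lambda.\end{cases}\tag{3}$$

The following entrywise comparison is the one in [3].

**Proposition 1** *For unit-norm $d_j$, the vector $\hat c$ solves the subproblem for $c_j$. It is the only solution if no entry of $b$ has magnitude $\lambda$.*

*Proof:* By (2), the $i$th entry $u$ must minimize $|u-b_i|^2+\lambda^2\|u\|_0$ over the disk. Zero costs $|b_i|^2$. A nonzero $u$ costs at least $|p_i-b_i|^2+\lambda^2$, with equality exactly when $u=p_i$. The first quantity minus the second is $|b_i|^2-\lambda^2$ if $|b_i|\le L$, and is $2L|b_i|-L^2-\lambda^2>0$ otherwise. In both cases it has the sign of $|b_i|-\lambda$. ■

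Since $d_j^HE_j\hat c=\sum_i|b_i||\hat c_i|\ge\|\hat c\|_2^2$, we also have

$$E_j\hat c=0\ \Longrightarrow\ \hat c=0.\tag{4}$$

#### 2.2.2. Atom Update Step

Put $M=R(E_jc_j)$, using the updated $c_j$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros, and let $M_r$ consist of the $r$ leading terms of any SVD of $M$. The algorithm replaces $d_j$ by $\hat d$, where

$$R(\hat d)=\begin{cases}M_r/\|M_r\|_F,&c_j\ne0,\\ R(e_1),&c_j=0,\end{cases}\tag{5}$$

and $e_1$ is the first standard basis vector. This is well defined by (4). When $c_j=0$, every feasible atom is optimal. For the other case we use the projection argument behind Fan's maximum principle [10].

**Proposition 2** *If $M\ne0$, the atom that reshapes to $M_r/\|M_r\|_F$ solves the subproblem for $d_j$. It is the only solution if $\sigma_r>\sigma_{r+1}$ or $\sigma_r=0$.*

*Proof:* By (2), we must maximize $\operatorname{Re}\operatorname{tr}(X^HM)$ subject to $\|X\|_F=1$ and $\operatorname{rank}(X)\le r$. Given such an $X$, choose a rank-$r$ orthogonal projector $P$ with $PX=X$. Let $u_1,\dots,u_{n_1}$ be the left singular vectors of $M$. The weights $a_i=\|Pu_i\|_2^2$ lie in $[0,1]$ and sum to $r$. Hence

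$$\operatorname{Re}\operatorname{tr}(X^HM)=\operatorname{Re}\operatorname{tr}(X^HPM)\le\|PM\|_F=\Big(\sum_ia_i\sigma_i^2\Big)^{1/2}\le\|M_r\|_F.$$

The matrix $M_r/\|M_r\|_F$ attains this bound. So every maximizer satisfies $\|PM\|_F=\|M_r\|_F$ and $X=PM/\|M_r\|_F$.

If $\sigma_r>\sigma_{r+1}$, equality forces $a_i=1$ for $i\le r$ and $a_i=0$ for $i>r$, so $PM=M_r$. If $\sigma_r=0$, then $\|PM\|_F=\|M\|_F$, so $PM=M=M_r$. ■

#### 2.2.3. Overall Algorithm

Let $z^t$, or $(C^t,D^t)$, be the result of $t$ iterations from an arbitrary $z^0$. After $k$ further block updates, $0\le k\le2J$, the state is

$$z^{t,k}\triangleq(z_1^{t+1},\dots,z_k^{t+1},z_{k+1}^t,\dots,z_{2J}^t).\tag{6}$$

We write $w[k,u]$ for the point $w$ with its $k$th block replaced by $u$. *Subproblem $k$ at $w$* is the minimization of $g(w[k,u])$ over $u$.

### 2.3. Convergence of the Learning Algorithm

Let $K$ be the set of feasible points at which every nonzero entry of $C$ has magnitude at least $\lambda$. This set is closed and bounded. Two of its points whose coefficient supports differ are at least $\lambda$ apart, so $\|C\|_0$ is locally constant on it. Thus **$K$ is compact and the restriction of $g$ to $K$ is continuous**. By (3) and (5), $K$ contains every $z^{t,k}$ with $t\ge1$.

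This observation gives Theorem 1 and Corollary 1 of [4].

**Theorem 1** *The sequence $g(z^t)$ is nonincreasing and has a finite limit $g^*$. For each $k$, the sequence $\{z^{t,k}\}_t$ is bounded, and $g=g^*$ at all its accumulation points. The distance from $z^t$ to its set of accumulation points tends to zero.*

*Proof:* Exact minimization gives $g(z^t)\ge g(z^{t,k})\ge g(z^{t+1})\ge0$ whenever $z^t$ is feasible. Only $z^0$ can be infeasible, and then $g(z^0)=+\infty$. So $g(z^t)$ decreases to a finite $g^*$, and $g(z^{t,k})\to g^*$ for each $k$. The remaining claims follow because $K$ is compact and $g$ is continuous on it. ■

Call a feasible point *tie-free* if the following hold there for every $j$:

- No entry of $E_j^Hd_j$ has magnitude $\lambda$.
- The singular values of $R(E_jc_j)$ satisfy $\sigma_r>\sigma_{r+1}$ or $\sigma_r=0$.

These are exactly the conditions in [4, Theorem 2]. The next statement contains that theorem, and its first assertion needs the conditions only at the point in question.

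**Theorem 2** *Every tie-free accumulation point of $\{z^t\}$ minimizes $g$ in each block separately and is a critical point of $g$. If all accumulation points are tie-free, then $\|C^t-C^{t-1}\|_F\to0$ and $\|D^t-D^{t-1}\|_F\to0$.*

*Proof:* Let $z$ be a tie-free accumulation point. Let $z'$ be any point such that $(z^t,z^{t+1})\to(z,z')$ along a subsequence; one exists by compactness. Along this subsequence, (6) gives

$$z^{t,k}\to w^k\triangleq(z'_1,\dots,z'_k,z_{k+1},\dots,z_{2J}).$$

For $1\le k\le2J$ and any fixed feasible value $u$ of block $k$,

$$g^*\le g(z^{t,k})\le g(z^{t,k-1}[k,u])\longrightarrow g(w^{k-1}[k,u]).\tag{7}$$

The limit holds because $u$ is fixed and the supports of the other coefficient blocks are eventually those of their limits. By Theorem 1, $g(w^{k-1})=g(w^k)=g^*$. Therefore

$$z_k\text{ and }z'_k\text{ both solve subproblem }k\text{ at }w^{k-1}.\tag{8}$$

Suppose $z'\ne z$, and let $k$ be the first block in which they differ. Then $w^0=\dots=w^{k-1}=z$, so subproblem $k$ has two solutions at the tie-free point $z$. By Proposition 1, this block must be an atom $d_j$, and by Proposition 2, $E_jc_j=0$. Now $c_j$ solves its own subproblem at $z$ by (8), so it is given by (3). Hence (4) yields $c_j=0$, and $c'_j=c_j=0$ by the choice of $k$. Nonzero coefficients have magnitude at least $\lambda$, so $c_j^t=c_j^{t+1}=0$ far along the subsequence. Then (5) gives $d_j=d'_j=e_1$, a contradiction.

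Thus $z'=z$. If all accumulation points are tie-free, every accumulation point of the bounded sequence $(z^t,z^{t+1})$ therefore has equal components. This proves $z^{t+1}-z^t\to0$.

Finally, $w^k=z$ for all $k$, so (8) says that $z$ minimizes $g$ in each block. Let $z+h$ be feasible, since (1) is trivial otherwise. Then

$$g(z+h)-g(z)=\sum_{k=1}^{2J}\big\{g(z[k,z_k+h_k])-g(z)\big\}+O(\|h\|^2).\tag{9}$$

Indeed, the penalty is a sum over blocks and satisfies this identity exactly. The fitting term is a real polynomial, and it contributes the same linear part to both sides. Every term in braces is nonnegative, so (1) holds. ■

## 3. DISCUSSION

This section compares the proof with the earlier route and records two further consequences.

### 3.1. Comparison with the Earlier Analysis

Our account of the convergence proofs appended to [2, 3] is from memory, and nothing above depends on it. Those proofs also use the lower bound on nonzero entries, the limits of consecutive iterates, and uniqueness of block minimizers. They identify the limit of the next iterate by taking limits in the update formulas, one block after another. This requires a lemma on limits of thresholded sequences and a case analysis for the limiting atom. Criticality then follows from subdifferential rules.

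Carrying that route over to (P1) also requires a limit argument for the normalized truncated SVD. That argument must cover $\sigma_r=0$, where matrices arbitrarily near the limit can have several best rank-$r$ approximations.

Inequality (7) replaces all of these limit arguments. It treats both kinds of block at once and does not depend on which SVD is selected. Identity (9) replaces the subdifferential rules and gives the stronger bound $g(z+h)\ge g(z)-O(\|h\|^2)$. The proof of Proposition 2 also avoids the singular value trace inequality used in [4].

### 3.2. Further Consequences

**A) Stable supports.** If all accumulation points are tie-free, the support of $C^t$ is eventually constant. This is because a change of support between points of $K$ requires a step of length at least $\lambda$.

**B) A single atom.** The derivation of (8) did not use the tie-free hypothesis. Every accumulation point occurs as the first member of some limit pair $(z,z')$, and also as the second member of some such pair. Taking $k=1$ and $k=2J$ in (8) shows that it minimizes $g$ in $c_1$ and in $d_J$. For $J=1$, (9) then makes every accumulation point critical with no hypothesis on ties. The corresponding result for unstructured atoms is [3, Theorem 2].

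## 4. CONCLUSIONS

This paper gave an elementary proof of the convergence results of [4] for complex data, every admissible rank, and any initialization. The key step is that the limits of two consecutive iterates both solve the subproblem for the first block in which they differ. At a tie-free point, no such block can exist. Like the original theorem, the result does not assert that the whole sequence converges to a single point.
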